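# Gain scheduling with a common Lyapunov function: Sharp limits on the value of exploration

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how much exploration can contribute to a dual controller whose $H_2$ guarantee rests on one Lyapunov matrix for the whole prior set, as in the gain-scheduled design of Venkatasubramanian, Köhler, Berberich and Allgöwer. Let the performance output be the state, let there be $n_u<n_x$ inputs, and let some feedback keep the norm of the closed-loop matrix below $a$ on the prior set. Every bound certifiable in this way, even after exact identification, is met by an explicit fixed gain once the prior precision is multiplied by $a^2+n_x/(n_x-n_u)$. For static gains, this factor is optimal up to an additive one. Under the Gaussian prior and chi-squared radius of that design, the same bound is met with high probability and *without any exploration* if $a^2\le(1-\xi)n_x$, where $\xi>0$ is fixed and $n_x$ is large. The threshold $a^2=n_x$ cannot be raised. For arbitrary outputs and input dimensions, fixed $a$ and $n_x\to\infty$, forgoing exploration costs at most a factor $1+(1+o(1))a^2/(n_x+n_u)$ over the certified variance, and this is attained.

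## I. Introduction

An experiment is worth its cost only if the controller built from it outperforms one built from prior knowledge alone. Dual control [2] weighs this benefit against the cost of probing. Tractable versions combine input design with robust synthesis [3]–[5], so that the experiment reduces the uncertainty that matters for performance.

A difficulty is that the model estimate moves during the experiment. The designs in [1], [6] handle this by treating the future estimate as a scheduling variable. In [1], one semidefinite program (SDP) returns a harmonic input of minimal energy and a scheduled controller with an a priori $H_2$ guarantee. Later work extends the exploration step to finite samples [7] and to non-stochastic disturbances [8]. The common Lyapunov function is named in [1] as a source of conservatism, but its effect is not quantified.

The nearest known results answer different questions. The bounds in [9], [10] compare exploration strategies with one another, and [11] constructs plants that are hard to stabilize from data. For continuous-time systems, Blanchini [12] gives conditions under which scheduled stabilizability implies unscheduled stabilizability. That implication fails in discrete time.

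We prove a quantitative discrete-time comparison that preserves $H_2$ performance. From any common Lyapunov certificate we construct a fixed gain that is robust on a smaller prior set (Theorem 1). The shrinkage depends on the plant only through a bound on the norm of one closed-loop matrix. It does not depend on the conditioning of the Lyapunov matrix or on the quality of the experiment.

We then show that a Gaussian prior behaves as if it were confined to such a smaller set (Theorem 2). Consequently, for large underactuated plants with state output and bounded norm, the energy needed to meet any specification that [1] can certify is zero (Corollary 1). For the chain benchmark of [1], this holds from 16 states on. One family of examples gives matching lower bounds (Theorem 3).

## II. Problem Statement

*Notation:* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|v\|_P^2=v^\top Pv$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

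### A. Setting

As in [1], consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad z_k=Cx_k,$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, white noise $w_k\sim\mathcal N(0,\sigma_w^2I)$ and a known $C\ne0$. Write $n_\phi=n_x+n_u$ and $\theta=(A,B)$. Let $\Delta=[A-\hat A,\ B-\hat B]$ be the deviation from a prior estimate. Given $D_0\succ0$, define
$$\mathbf\Theta_0=\{\theta:\operatorname{tr}(\Delta D_0\Delta^\top)\le1\},\qquad \mathbf\Delta(\epsilon)=\{\theta:\Delta D_0\Delta^\top\preceq\epsilon I\}.$$
The prior sets of [1] are $\mathbf\Theta_0\subseteq\mathbf\Delta(1)$.

**Assumption 1.** There is a gain $K_1$ with $\|A+BK_1\|<a$ for all $\theta\in\mathbf\Theta_0$.

This only names a constant. With $K_1=0$, any $a>\max_{\mathbf\Theta_0}\|A\|$ is admissible.

**Assumption 2.** $\Delta=ZD_0^{-1/2}/\sqrt c$, where $Z$ is standard Gaussian and $c>0$.

This is the prior of [1, Assumption 1]. There, the radius $c$ is the upper $\delta$-quantile $c_\delta$ of the chi-squared distribution with $n_xn_\phi$ degrees of freedom.

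### B. Performance

Let $J$ be the squared $H_2$ norm from $w$ to $z$, with $J=\infty$ for an unstable loop. For $u_k=Kx_k$ and a Schur stable $M=A+BK$,
$$J=\sum_{k\ge0}\|CM^k\|_F^2 .$$
The specification in [1] is $J<\gamma^2$. Every controller has $J\ge J_0:=\|C\|_F^2$.

Let $\tau$ be the sum of the $n_x-n_u$ smallest eigenvalues of $C^\top C$, with $\tau=0$ if $n_u\ge n_x$. For $C=I$ and $n_u<n_x$, we have $J_0=n_x$ and $\tau=n_x-n_u$. A gain is *fixed* if it depends on the prior only.

## III. Preliminaries

### A. Two standard facts

The first is the strict S-lemma [13]. Let $f,h$ be quadratic forms on a finite-dimensional real space, with $f(v)<0$ whenever $v\neq0$ and $h(v)\ge0$. Then $f+\nu h$ is negative definite for some $\nu>0$. When $h$ is nowhere positive, this is Finsler's lemma.

The second is that a standard Gaussian $k\times l$ matrix $Y$ satisfies [14, Thm. II.13]
$$\mathbb P(\|Y\|>\sqrt k+\sqrt l+t)\le e^{-t^2/2},\qquad t\geq 0.\tag{1}$$

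### B. The gain-scheduling certificate

For $p\in\mathbb R^{n_x}$ and $q\in\mathbb R^{n_\phi}$, define $s\in\mathbb R^{n_x}$ and $r\in\mathbb R^{n_u}$ by
$$\begin{bmatrix}s\\r\end{bmatrix}=[\hat A\ \ \hat B]^\top p+q .$$
If $q=\Delta^\top p$, then $s+K^\top r=(A+BK)^\top p$ for every $K$. Every nonzero pair with $\|q\|_{D_0}\le\|p\|$ arises in this way from a plant in $\mathbf\Theta_0$, namely from $\Delta=pq^\top/\|p\|^2$.

**Definition 1.** The level $\gamma$ is *certifiable* if there are $N\succ0$, $\nu>0$, $K_x$ and $K_s$ such that $\operatorname{tr}(CNC^\top)<\gamma^2$ and, for all $(p,q)\ne0$,
$$\|s+K_x^\top r\|_N^2+\nu\|p+K_s^\top r\|^2+\|p\|^2<\|p\|_N^2+\nu\|q\|_{D_0}^2.\tag{2}$$

Setting $q=0$ gives $N\succ I$, so $\gamma^2>J_0$. The next lemma shows that this definition covers the design of [1] for every exploration energy. It also covers every other scheduling law with a common Lyapunov matrix. The second statement is a form of the elimination argument in [15], [16].

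**Lemma 1.**

**I.** The synthesis inequalities of [1, Lem. 5] with $R_s^{-1}=D_0$ are feasible at level $\gamma$ for some $R_u\succ0$ if and only if $\gamma$ is certifiable.

**II.** Let $K(\theta)$ be any family of gains, and let $M_\theta=A+BK(\theta)$. If some $N\succ0$ satisfies $\operatorname{tr}(CNC^\top)<\gamma^2$ and $M_\theta NM_\theta^\top+I\prec N$ on $\mathbf\Theta_0$, then $\gamma$ is certifiable.

*Proof.* **Part I.** Put $L_x=[I;K_x]$ and $E=[0;K_s]$. After Schur complements, the inequalities of [1] read $\operatorname{tr}(C\bar NC^\top)<\gamma$ and
$$\Psi\operatorname{diag}\!\big(\bar N,\tfrac1{\lambda_s}I,(\tfrac1{\lambda_u}+\tfrac1\gamma)I\big)\Psi^\top\prec\operatorname{diag}\!\big(\bar N,\tfrac{D_0}{\lambda_s},\tfrac{R_u^{-1}}{\lambda_u}\big),$$
where $\bar N\succ0$, $\lambda_s,\lambda_u>0$ and
$$\Psi=\begin{bmatrix}\hat A+\hat BK_x&I+\hat BK_s&I\\L_x&E&0\\L_x&E&0\end{bmatrix}.$$
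Evaluate both sides at $(p,q,0)$, drop the term with $1/\lambda_u$, and multiply by $\gamma$. This gives (2) with $N=\gamma\bar N$ and $\nu=\gamma/\lambda_s$.

Conversely, (2) is strict, so the leading two-by-two block inequality holds for large $\lambda_u$. The full inequality then holds for large $R_u^{-1}$.

**Part II.** Let $\mathcal V$ be the subspace of pairs $(p,q)$ with $r=0$. For a nonzero pair in $\mathcal V$ with $\|q\|_{D_0}\le\|p\|$, the associated plant has $M_\theta^\top p=s$. Hence $\|s\|_N^2+\|p\|^2<\|p\|_N^2$. The S-lemma gives $\nu>0$ with
$$\|s\|_N^2+\nu\|p\|^2<\|p\|_{N-I}^2+\nu\|q\|_{D_0}^2\quad\text{on }\mathcal V\setminus\{0\}.\tag{3}$$
Since $N\succ I$, the right side defines an inner product on all pairs. Project $(p,q)$ orthogonally onto $\mathcal V$ in this inner product, and let $s',p'$ be the values of $s,p$ at the projection.

The differences $s'-s$ and $p'-p$ are linear in $(p,q)$ and vanish when $r=0$. They therefore equal $K_x^\top r$ and $K_s^\top r$ for some matrices $K_x,K_s$. The projection does not increase the right side of (3), so applying (3) to it gives (2). If the projection is zero, (2) is immediate. ∎

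## IV. Removing the Scheduling

Fix a certifiable $\gamma$. For $0<\epsilon<a^{-2}$, define
$$\gamma_\epsilon^2=\begin{cases}\gamma^2,&\text{if }\epsilon(a^2\tau+J_0)\le\tau,\\[2pt]\max\Big\{\gamma^2,\ \dfrac{J_0}{1-\epsilon a^2}\Big\},&\text{otherwise.}\end{cases}$$

The gain $K_s$ reacts to a model error at the moment it acts. A fixed controller sees the same error in the state one step later, after it has grown by a factor of at most $a$. The following construction uses this delayed reaction.

**Lemma 2.** Let Assumption 1 hold, let $\gamma$ be certifiable, and let $0<\epsilon<a^{-2}$. Then there are a fixed gain $K$, a matrix $X\succ0$ and a number $0<g\le a$ such that, for all $p,q$,
$$\|s+K^\top r\|_X^2+\|p\|^2\le\|p\|_X^2+g^2\|q\|_{D_0}^2,\tag{4}$$
and
$$\operatorname{tr}(CXC^\top)<(1-\epsilon g^2)\gamma_\epsilon^2.\tag{5}$$

*Proof.* We give one gain that attains $\bar\gamma^2:=\max\{\gamma^2,J_0/(1-\epsilon a^2)\}$, and a second gain for the case $\gamma_\epsilon<\bar\gamma$.

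**Part I.** Put $A_1=\hat A+\hat BK_1$ and $L_1=[I;K_1]$. By Assumption 1, $\|A_1^\top p+L_1^\top q\|<a\|p\|$ for nonzero pairs with $\|q\|_{D_0}\le\|p\|$. The S-lemma gives $\sigma>0$ such that
$$\|A_1^\top p'+L_1^\top q\|^2\le(a^2-\sigma)\|p'\|^2+\sigma\|q\|_{D_0}^2\tag{6}$$
for all $p',q$, strictly for nonzero pairs. Taking $q=0$ shows that $\sigma<a^2$.

Choose $p'=p+K_s^\top r$. Then
$$A_1^\top p'+L_1^\top q=s+K_2^\top r,\qquad K_2:=K_1+K_sA_1 .$$
Multiply (6) by $\mu=\nu/(a^2-\sigma)$ and add (2). The terms in $\|p'\|^2$ cancel, and $\nu+\mu\sigma=\mu a^2$. Thus
$$\|s+K_x^\top r\|_N^2+\mu\|s+K_2^\top r\|^2+\|p\|^2\le\|p\|_N^2+\mu a^2\|q\|_{D_0}^2.\tag{7}$$
Define
$$K=(K_xN+\mu K_2)(N+\mu I)^{-1}.$$
For vectors $v_1,v_2$ and their weighted mean $v=(N+\mu I)^{-1}(Nv_1+\mu v_2)$,
$$\|v_1\|_N^2+\mu\|v_2\|^2=\|v\|_{N+\mu I}^2+\|v_1-v\|_N^2+\mu\|v_2-v\|^2 .$$
Hence the first two terms of (7) sum to at least $\|s+K^\top r\|_{N+\mu I}^2$. Adding $\mu\|p\|^2$ to both sides and dividing by $1+\mu$ gives (4) with
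$$X=\frac{N+\mu I}{1+\mu},\qquad g^2=\frac{\mu a^2}{1+\mu}.$$
Finally,
$$(1+\mu)\operatorname{tr}(CXC^\top)<\gamma^2+\mu J_0\le\bar\gamma^2\big(1+\mu(1-\epsilon a^2)\big)=(1+\mu)(1-\epsilon g^2)\bar\gamma^2 .$$

**Part II.** If $\gamma_\epsilon<\bar\gamma$, then $\gamma_\epsilon=\gamma$ and
$$\gamma^2<\frac{J_0}{1-\epsilon a^2}\le\frac\tau\epsilon.\tag{8}$$
Let $\Pi$ be the orthogonal projector onto $\ker K_s$. Its rank is at least $n_x-n_u$, so $\operatorname{tr}(C\Pi C^\top)\ge\tau$. Also $\|p+K_s^\top r\|\ge\|\Pi p\|$. With $X=N-\nu\Pi$, inequality (2) gives
$$\|s+K_x^\top r\|_N^2+\|p\|^2\le p^\top Xp+\nu\|q\|_{D_0}^2 .$$
Taking $q=0$ shows that $X\succeq I$. Since $X\preceq N$, (4) holds with $K=K_x$ and $g^2=\nu$. Using $\epsilon\gamma^2<\tau$,
$$J_0\le\operatorname{tr}(CXC^\top)<\gamma^2-\nu\tau\le(1-\epsilon\nu)\gamma^2,$$
which contains (5). Together with (8), it also gives
$$\nu<\frac{\gamma^2-J_0}{\tau}<\frac{\epsilon a^2J_0}{\tau(1-\epsilon a^2)}\le a^2 .\qquad∎$$

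**Theorem 1.** Let Assumption 1 hold, let $\gamma$ be certifiable, and let $0<\epsilon<a^{-2}$. Then a fixed gain achieves $J<\gamma_\epsilon^2$ for every plant in $\mathbf\Delta(\epsilon)$. In particular, if $C=I$ and $n_u<n_x$, a fixed gain achieves $J<\gamma^2$ on $\mathbf\Delta(\epsilon)$ for
$$\frac1\epsilon=a^2+\frac{n_x}{n_x-n_u}.\tag{9}$$

*Proof.* Setting $q=\Delta^\top p$ in (4) gives
$$MXM^\top+(1-\epsilon g^2)I\preceq X.\tag{10}$$
Hence $M$ is Schur stable and $J\le\operatorname{tr}(CXC^\top)/(1-\epsilon g^2)$. Now apply (5). ∎

For a single-input plant with $n_x\ge2$ and $a\le1$, the factor (9) is at most three. Under a common Lyapunov certificate, exact identification is then worth no more than tripling the prior precision.

## V. Control Without Exploration

### A. Guarantee under the prior

We now keep the prior unchanged and ask for a guarantee in probability, as [1] does.

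**Theorem 2.** Let Assumptions 1 and 2 hold, let $\gamma$ be certifiable, and let $\beta\in(0,1)$. Choose $\epsilon$ in one of two ways:

**I.** $\epsilon=\big(2\sqrt{n_x}+\sqrt{2\ln(1/\beta)}\big)^2/c$, in any dimension.

**II.** $\epsilon=(1+\xi)n_x/c$, where $\xi>0$ and $n_x$ exceeds a threshold that depends only on $\xi$ and $\beta$.

If $\epsilon a^2<1$, then a fixed gain achieves $J<\gamma_\epsilon^2$ with probability at least $1-\beta$.

*Proof.* Take $K,X,g$ from Lemma 2, and put $A_K=\hat A+\hat BK$ and $L=[I;K]$. Let the $n_x$ columns of $Q$ be an orthonormal basis of the range of $D_0^{-1/2}L$. Then $Y=ZQ$ is a square standard Gaussian matrix, and
$$M^\top=A_K^\top+RW,\qquad R=L^\top D_0^{-1/2}Q,\qquad W=Y^\top/\sqrt c .$$
Setting $q=D_0^{-1/2}Qv$ in (4) gives, for all $p,v$,
$$\|A_K^\top p+Rv\|_X^2+\|p\|^2\le\|p\|_X^2+g^2\|v\|^2.\tag{11}$$
In case I, (1) yields $\|W\|^2\le\epsilon$ with probability at least $1-\beta$. Then (11) with $v=Wp$ gives (10), and the claim follows as before. Case II is proved in the Appendix. ∎

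**Corollary 1.** Fix $\delta,\xi\in(0,1)$, and let $n_x$ exceed a threshold that depends only on $\delta$ and $\xi$. Let Assumptions 1 and 2 hold, and let $\gamma$ be certifiable. Then a fixed gain achieves the following with probability at least $1-\delta$.

**I.** $J<\gamma^2$, if $c=c_\delta$, $C=I$, $n_u<n_x$ and $a^2\le(1-\xi)n_x$.

**II.** $J<\gamma^2$, if $c$ is *any* radius with $\mathbb P(\theta\in\mathbf\Delta(1))\ge\frac12$, $C=I$, $n_u<n_x$ and $a^2+n_x/(n_x-n_u)\le4-\xi$.

**III.** $J<\gamma^2/\big(1-(1+\xi)a^2/n_\phi\big)$, if $c=c_\delta$ and $(1+\xi)a^2<n_\phi$, for any $C$ and $n_u$.

*Proof.* Apply Theorem 2.II with $\beta=\delta$ and a sufficiently small slack in place of $\xi$. As $n_x\to\infty$, we have $c_\delta/(n_xn_\phi)\to1$ uniformly in $n_u$. Together with $J_0<\gamma^2$, this gives statement III.

For statement I, put $k=n_x-n_u$. Since $k+n_x/k\le n_x+1$ and $n_\phi=2n_x-k$,
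$$a^2+\frac{n_x}k\le n_\phi+1-\xi n_x\le\Big(1-\frac\xi2\Big)n_\phi+1 .$$
Thus $\epsilon(a^2+n_x/k)\le1$, and $\gamma_\epsilon=\gamma$.

For statement II, the hypothesis on $c$ means that $\mathbb P(\|Z\|^2\le c)\ge\frac12$. The squared norm of an $n_x\times n_x$ submatrix of $Z$, divided by $n_x$, converges to $4$ in probability [17]. Hence $c\ge(4-o(1))n_x$, and again $\gamma_\epsilon=\gamma$. ∎

Statement II shows that the effect is not due only to the chi-squared radius. For large single-input plants with $C=I$ and a fixed $a<\sqrt3$, it persists with the smallest valid spectral-norm radius.

### B. The chain benchmark

Extend the example of [1, Sec. VII] to $n$ states. The matrix $A_{\rm ch}$ has $0.49$ on its diagonal and superdiagonal, $B_{\rm ch}=0.49e_n$, $C=I$, and $\delta=0.01$. Consider any prior with $c=c_\delta$ and $D_0^{-1}\preceq5\cdot10^{-3}I$ whose set $\mathbf\Theta_0$ contains this plant.

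On $\mathbf\Theta_0$ we have $\|A\|\le0.98+2\sqrt{0.005}<1.13=:a$. Take $\beta=3\delta$, the failure probability in [1, Thm. 2], and use $c_\delta\ge n(n+1)$. For all $n\ge16$, Theorem 2.I gives
$$\epsilon\Big(a^2+\frac n{n-1}\Big)\le\frac{(8+2.65)^2}{272}\Big(1.277+\frac{16}{15}\Big)<1 .$$
So whenever the SDP of [1] is feasible, a fixed gain meets the same bound, at the same confidence, with no experiment.

## VI. Sharpness

### A. A family of examples

Let $n_x=n$, $n_u=m\le n$, $k=n-m$ and $\rho>0$. Set
$$\hat A=0,\quad\hat B=\begin{bmatrix}I_m\\0\end{bmatrix},\quad C=I,\quad D_0=\operatorname{diag}\big(\rho^{-2}I_m,\ (1+\rho^{-2})I_k,\ 2I_m\big).\tag{12}$$
Assumption 1 holds with $K_1=0$ for every $a>\rho$.

**Theorem 3.** For (12), every $\gamma^2>n+k\rho^2$ is certifiable. Moreover:

**I.** For every fixed gain, some plant in $\mathbf\Delta(\epsilon)$ has $J\ge k+m/(1-\epsilon\rho^2)$. If $\epsilon\rho^2\ge1$, some such plant has $J=\infty$.

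**II.** Let Assumption 2 hold. Fix $\xi\in(0,1)$ and $\ell\in\mathbb N$, and put $f=(1-\xi)\rho^2m/c$. Every causal linear time-invariant controller chosen without data has
$$J\ge n+m(f+f^2+\dots+f^\ell)$$
with probability tending to one as $m\to\infty$. The convergence is uniform in the controller, $n$, $\rho$ and $c$.

*Proof.* Let $\Pi=I-\hat B\hat B^\top$ and $\eta>0$. Take
$$K_x=0,\quad K_s=-\hat B^\top,\quad\nu=(1+2\eta)\rho^2,\quad N=(1+\eta)I+\nu\Pi .$$
Split $q=(q_x,q_u)$. Then $s=q_x$ and $\|p+K_s^\top r\|^2=\|\Pi p\|^2+\|q_u\|^2$. Inequality (2) separates into conditions on $p$, $q_x$ and $q_u$, namely
$$I+\nu\Pi\prec N,\qquad N\prec\nu\operatorname{diag}\big(\rho^{-2}I_m,(1+\rho^{-2})I_k\big),\qquad\nu<2\nu .$$
All three hold, and $\operatorname{tr}N\to n+k\rho^2$ as $\eta\to0$.

**Part I.** The plants $A=\pm\sqrt\epsilon\rho\,\hat B\hat B^\top$, $B=\hat B$ belong to $\mathbf\Delta(\epsilon)$. Their closed-loop eigenvalues are $k$ zeros and $\lambda_i\pm\sqrt\epsilon\rho$, where the $\lambda_i$ are the eigenvalues of $K\hat B$.

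Let $\psi(\lambda)=1/(1-|\lambda|^2)$ for $|\lambda|<1$, and $\psi=\infty$ otherwise. A squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. Hence the two costs satisfy
$$J_\pm\ge k+\sum_{i=1}^m\psi(\lambda_i\pm\sqrt\epsilon\rho).$$
Since $\psi$ is convex and even, $(J_++J_-)/2\ge k+m\,\psi(\sqrt\epsilon\rho)$.

**Part II.** The first $m$ columns of $A$ form a matrix $A'$ with independent $\mathcal N(0,\rho^2/c)$ entries. Condition on the other columns and on $B$. Run the noise-free loop from $x_0=e_i$, where $i\le m$, with the controller at rest.

Let $y_t=\hat B^\top x_t$. Let $b_t$ be the distance of $y_t$ from the span of $y_0,\dots,y_{t-1}$, so that $b_0=1$. The vectors $A'y_0,\dots,A'y_{t-1}$ determine $x_0,\dots,x_t$ and $u_t$. Conditionally on them, $x_{t+1}$ is Gaussian with covariance $(\rho^2b_t^2/c)I$.

For $t<\ell$, the number $b_{t+1}$ is the norm of the projection of $y_{t+1}$ onto a known subspace of dimension at least $m-\ell$. Whatever the conditional mean, $b_{t+1}^2$ therefore stochastically dominates $(\rho^2b_t^2/c)\chi^2_{m-\ell}$. So $b_{t+1}^2\ge fb_t^2$, except with probability exponentially small in $m$.

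A union bound over $t<\ell$ and $i\le m$ gives $\|x_t\|^2\ge b_t^2\ge f^t$ for all these trajectories and all $t\le\ell$. The cost $J$ is at least the total state energy of the trajectories started at $e_1,\dots,e_n$, and their initial states contribute $n$. ∎

Letting $a\downarrow\rho$ gives four consequences.

1. For $m=n$, every $\gamma^2>J_0$ is certifiable. By Part I, the term $J_0/(1-\epsilon a^2)$ in Theorem 1 is exact.
2. For $m<n$, retaining every certifiable level requires $k+m/(1-\epsilon\rho^2)\le n+k\rho^2$. This means $1/\epsilon\ge\rho^2+n/k-1$, so (9) is optimal up to an additive one.
3. For $m=n$, Part II shows that $n_x/c$ in Theorem 2.II is asymptotically optimal. With $c=c_\delta$ and fixed $\rho$, it gives $J/n\ge1+(1-o(1))\rho^2/n_\phi$, which matches Corollary 1.III.
4. Let $m=n-1$, $c=c_\delta$ and $\rho^2=\alpha n$ with $1<\alpha<2$. Then $\gamma^2=(1+\alpha)n+1$ is certifiable. For small $\xi$ and large $\ell$, the lower bound on $J/n$ in Part II is asymptotically as close as desired to $2/(2-\alpha)$, which exceeds $1+\alpha$. Hence the threshold $a^2=n_x$ in Corollary 1.I cannot be raised.

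### B. Discussion

*Meaning for the SDP:* The SDP of [1] can demand exploration where none is needed. In (12), take $\rho<1$ and $1\le k\le m$. The levels $n+k\rho^2<\gamma^2<k+m/(1-\rho^2)$ form a nonempty interval and are all certifiable.

At these levels the synthesis inequalities are infeasible with the prior bound $R_u^{-1}=D_0$. Otherwise $K_x$ would meet the level on all of $\mathbf\Delta(1)$, contrary to Theorem 3.I. Yet for large $n$, Corollary 1.I meets each of them with no experiment.

*Limitations:* The results do not cover parameter-dependent Lyapunov functions or an unrestricted redesign after the experiment. The four-state instance in [1] lies below the range established in Section V-B. The dimension threshold in Theorem 2.II is not made explicit.

Theorem 3 concerns the synthesis inequalities under sufficiently accurate identification. It does not assert that the exploration inequality of [1] is feasible. In particular, the prior set in (12) is open-loop stable only for $\rho<1$.

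*Related approaches:* It is well known that probabilistic margins can exceed worst-case margins [18]. The factor four between the two cases of Theorem 2 reflects the gap between the norm and the spectral radius of a Gaussian matrix [19]. Related formulas for randomly perturbed networks are derived diagrammatically in [20]. Our Gaussian arguments use the conditioning technique of [21].

The new step is Lemma 2. It turns the scheduled certificate into a fixed one, and so allows these gaps to be compared with the entire certified benefit of identification.

## VII. Conclusion

Under a common Lyapunov certificate, a fixed gain on a smaller prior set matches what exact identification can guarantee, up to the explicit term in Theorem 1. For large underactuated plants with state output and $a^2\le(1-\xi)n_x$, the chi-squared radius of [1] already supplies the required margin. In that regime, a design that gains from exploration must use a different certificate or a smaller prior set.

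## Appendix: Proof of Theorem 2.II

Write $n=n_x$ and $\ell=\lceil\sqrt n\rceil$. Choose $\kappa>0$ with $(1+2\kappa)^2=1+\xi$, and put
$$\epsilon_0=\frac{(1+\kappa)^2n}c,\qquad\varrho=\frac{1+\kappa}{1+2\kappa}<1 .$$
Then $g\sqrt{\epsilon_0}\le\varrho$. Below, $n$ is large. "With high probability" means with probability tending to one at a rate that depends only on $\xi$.

By (11) with $v=0$, $A_K$ is Schur stable. Let $G(\omega)=(e^{j\omega}I-A_K^\top)^{-1}R$. Inequality (11) extends to complex vectors, and the choice $p=G(\omega)v$ gives $\|G(\omega)\|\le g$.

By (1), the event $\mathcal E=\{\|W\|\le3\sqrt{\epsilon_0}\}$ has high probability. On $\mathcal E$, we have $\|G(\omega)W\|\le3$.

**Part I (one frequency).** Fix a complex matrix $G$ with $\|G\|\le g$ and a vector $h\in\mathbb C^n$. Let $v_i=(GW)^ih$ for $0\le i\le\ell$.

Apply Gram–Schmidt to $\operatorname{Re}v_0,\operatorname{Im}v_0,\operatorname{Re}v_1,\dots,\operatorname{Im}v_\ell$. Whenever a vector depends on the earlier ones, insert a new orthogonal unit vector by a fixed rule. This gives real orthonormal vectors $o_1,\dots,o_{2\ell+2}$.

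Each $o_i$ is determined by $Y^\top o_1,\dots,Y^\top o_{i-1}$. Hence the vectors $Y^\top o_i$ form a standard Gaussian $n\times(2\ell+2)$ matrix. By (1), its norm is at most $(1+\kappa)\sqrt n$, except with probability $e^{-\kappa^2n/8}$. Outside this exceptional event,
$$\|Wv\|\le\sqrt{\epsilon_0}\|v\|\quad\text{for all }v\in\operatorname{span}_{\mathbb C}\{v_0,\dots,v_\ell\}.\tag{13}$$
In particular, $\|v_\ell\|\le\varrho^\ell\|h\|$.

**Part II (stability).** The real and imaginary parts of the entries of $G(\omega)$ are ratios of trigonometric polynomials of degree at most $n$. Each is bounded by $g$ and has at most $4n$ arcs of monotonicity. The curve $G(\omega)$ therefore has length at most $16n^3g$. It has a $4^{-\ell}g$-net of at most $16n^34^\ell+1$ points.

Apply Part I to every net point and every standard basis vector. By a union bound, with high probability $\|(GW)^\ell\|\le\sqrt n\varrho^\ell$ at all net points. On $\mathcal E$, a telescoping sum extends this to
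$$\|(G(\omega)W)^\ell\|\le\sqrt n\varrho^\ell+\ell(3/4)^\ell\le1/n\quad\text{for all }\omega.\tag{14}$$
Thus $I-tG(\omega)W$ is invertible for all $\omega$ and all $t\in[0,1]$. No eigenvalue of $A_K^\top+tRW$ meets the unit circle as $t$ runs from $0$ to $1$. Hence $M$ is Schur stable.

**Part III (cost).** Let $\|\cdot\|_2$ be the root mean square over $\omega$ of the Frobenius norm. Define
$$H=(e^{j\omega}I-A_K^\top)^{-1}C^\top,\quad P=(e^{j\omega}I-M^\top)^{-1}C^\top,\quad P'=\sum_{i<\ell}(GW)^iH .$$
Then $H=(I-GW)P$ and $P'=P-(GW)^\ell P$. On $\mathcal E$ and the event (14), this gives
$$\|H\|_2\le4\|P\|_2,\qquad\|P-P'\|_2\le\|P\|_2/n .$$

Fix $\omega$, a column $h$ of the deterministic matrix $H(\omega)$, and the corresponding column $p'$ of $P'(\omega)$. By (13), the positive part of $\|Wp'\|^2-\epsilon_0\|p'\|^2$ vanishes except with probability $e^{-\kappa^2n/8}$. On $\mathcal E$, it is at most $9^{\ell+1}\epsilon_0\|h\|^2$. Fubini's theorem and Markov's inequality then show that, with high probability,
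$$\|WP'\|_2^2\le\epsilon_0\|P'\|_2^2+\epsilon_0\|H\|_2^2/n^2 .$$
Combining these bounds yields
$$\|WP\|_2\le\sqrt{\epsilon_0}\,(1+8/n)\|P\|_2\le\sqrt\epsilon\,\|P\|_2 .$$

Finally, sum (11) with $v=Wp$ along the columns of $(M^\top)^tC^\top$ for $t\ge0$. Parseval's identity gives
$$J=\|P\|_2^2\le\operatorname{tr}(CXC^\top)+g^2\|WP\|_2^2\le\operatorname{tr}(CXC^\top)+\epsilon g^2J .$$
Since $J$ is finite, (5) yields $J<\gamma_\epsilon^2$. ∎
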